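# Exact Ties Fade Slowly: Sharp Rates for Temporal Localization and the Distance Between Longest Increasing Subsequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean position of the edits between two agent trajectories depends on which minimum-cost alignment is returned, especially when one action dominates. We ask how quickly this dependence disappears as distinguishing actions accumulate. For long trajectories of unequal length that share $K$ randomly placed distinguishing actions, the sharp all-optima range has expected width $\Theta(K^{-1/3})$ and typical width $K^{-3/8+o(1)}$. Average width is therefore governed by rare pairs. A priority traceback has bias $\Theta(K^{-1/3})$, which becomes a statistically significant false finding once the number of pairs greatly exceeds $K^{1/3}$. These rates follow from a theorem on Ulam's problem. Among $N$ uniform points in the unit square, the extreme longest increasing paths have maximum horizontal distance $N^{-1/4+o(1)}$. The area between them is $N^{-3/8+o(1)}$ in probability and $\Theta(N^{-1/3})$ in mean. The best earlier distance bound known to us is $o(N^{-1/6})$.

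## 1 Introduction

An edit distance can be certain while the timing of its edits is arbitrary. Compare ten identical tool calls with twenty. The ten insertions may all come first or all come last, so their mean position ranges from $0$ to $1$. A rare action present in both trajectories can pin the alignment at one place. How much of the range is left after $K$ such actions?

Zhang, Hafez, and Alanwar (2026) compute this range for released agent trajectories. They report mean width $.466$ for a homogeneous-action agent and $.094$ for a heterogeneous one, and find that dominant-action share predicts width. They give no rate. A rate determines whether a hidden tie-break becomes harmless on richer traces, and how it compares with sampling error.

There are two sources of ambiguity. Edits can slide between consecutive matched actions, and different sets of actions can be matched at exactly equal cost. In our model the first source contributes $O(K^{-1/2})$. The second is larger, although it vanishes in the known scaling limit of optimal paths.

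Our contributions are:

- A reduction identifies the Levenshtein range with the area between two extreme longest increasing paths.
- Matching upper and lower bounds give the mean area, the typical area, and the maximum distance between these paths.
- A bias law shows that deterministic tracebacks produce opposite significant findings on data with no temporal effect.

The model is a null model for the audit. We do not fit it to released trajectories.

## 2 Landmark Trajectories and Optimal Paths

**The temporal readout.** Insertions, deletions, and substitutions cost one. An edit made at dynamic-programming state $(i,j)$ has position $i/m$, where $m$ is the source length. Let $h(A)$ be the mean edit position of alignment $A$. Write $h_-$ and $h_+$ for its extremes over all optimal alignments.

The *insertion-first* traceback starts at $(0,0)$ and inserts whenever optimality permits. The *diagonal-first* traceback instead prefers a match or substitution. Call their readouts $h_{\rm ins}$ and $h_{\rm diag}$.

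**Definition 1 (Landmark pair).** Fix $\lambda>0$ with $D=\lambda m$ an integer. The source has length $m$ and the target has length $m+D$. Each of $K$ distinct *landmark* actions occurs once in each trajectory. The two placements are independent and uniform. All other positions hold one dominant action.

**The geometric object.** Place $N$ independent uniform points in $[0,1]^2$. Let $L$ be the largest size of a *chain*, a subset increasing in both coordinates. An *optimal path* is a continuous coordinatewise nondecreasing curve from $(0,0)$ to $(1,1)$ through $L$ of the points.

There are a leftmost and a rightmost optimal path. Let $Z_-(y)$ and $Z_+(y)$ be their abscissas at level $y\in(0,1)$, ignoring the finitely many levels that contain a point. Define
$$
\Gamma(y)=Z_+(y)-Z_-(y),\qquad W_N=\int_0^1\Gamma(y)\,dy .
$$

**Proposition 1 (Alignment range is an area).** A landmark pair can be coupled with $N\sim\mathrm{Bin}(K,\lambda/(1+\lambda))$ uniform points so that, outside an event of probability $O_\lambda(K^3/m)$,
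$$
h_-,\ h_{\rm ins}=\int_0^1Z_-+O_\lambda(K/m),\qquad
h_+,\ h_{\rm diag}=\int_0^1Z_++O_\lambda(K/m).
$$

The proof shears the edit graph by $(i,j)\mapsto(i,j-i)$. Optimal alignments then become monotone paths through as many landmarks as possible (App. A.1).

## 3 Distance Between Exact Optima: Mean and Typical Scales

We write $X_N=N^{-a+o(1)}$ *in probability* if $\Pr(N^{-a-\varepsilon}\le X_N\le N^{-a+\varepsilon})\to1$ for every $\varepsilon>0$.

**Theorem 1 (Separation of longest increasing paths).**

*(a) Mean.* There are constants $c,C>0$ such that, for all $N\ge1$,
$$
cN^{-1/3}\le\mathbb EW_N\le CN^{-1/3}.
$$
For large $N$, uniformly in $y\in[1/4,3/4]$, we also have $\mathbb E\Gamma(y)=\Theta(N^{-1/3})$ and $\Pr(\Gamma(y)\ge N^{-1/6})=\Theta(N^{-1/6})$.

*(b) Typical value.* In probability,
$$
\sup_y\Gamma(y)=N^{-1/4+o(1)},\qquad W_N=N^{-3/8+o(1)}.
$$

In the index units of a uniform permutation, the extreme longest increasing subsequences are thus $N^{3/4+o(1)}$ apart.

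Most of the enclosed region lies on no optimal path. A new point lengthens the longest chain exactly when it lies on an optimal path. The union of these paths therefore has expected area at most $(N+1)^{-1/2}$, by the increment bound of Vershik and Kerov (1985).

| Quantity | Scale | Source |
|---|---|---|
| Distance of an optimum from the diagonal | $N^{-1/6+o(1)}$ | Johansson (2000) |
| Maximum distance between optima | $N^{-1/4+o(1)}$ | Theorem 1(b) |
| Mean enclosed area | $\Theta(N^{-1/3})$ | Theorem 1(a) |
| Typical enclosed area | $N^{-3/8+o(1)}$ | Theorem 1(b) |
| Mean area covered by optima | $O(N^{-1/2})$ | Vershik and Kerov (1985) |

**Proof idea.** Put $n=\sqrt N$. The best score of a path crossing level $y$ at $x$ is an integer-valued function of $x$. Moving one of its upward jumps to the left raises it by exactly one on an interval. The Robinson–Schensted correspondence shows that this move never lowers probability density. One move breaks a tie, which gives upper bounds. Repeated moves create a tie, which gives lower bounds.

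Heuristically, a gap of width $r/n$ has probability $r^{-1/2}$ and persists over height $r^{3/2}/n$. The mean is dominated by the largest available scale, $r=n^{2/3}$. The expected number of such gaps is $n/r^2$, however, so a typical sample reaches only $r=n^{1/2}$. App. A.2–A.7 give the full proof.

## 4 Consequences for Temporal Audits

**Theorem 2 (Width and traceback bias).** For each $\lambda>0$ there is $C_\lambda$ such that the following hold when $K\ge1$ and $m\ge C_\lambda K^4$. Implied constants depend only on $\lambda$.

*(a) Width.* $\mathbb E(h_+-h_-)=\Theta(K^{-1/3})$. As $K\to\infty$, $h_+-h_-=K^{-3/8+o(1)}$ in probability.

*(b) Bias.* $\mathbb Eh_{\rm ins}=\tfrac12-\Theta(K^{-1/3})$ and $\mathbb Eh_{\rm diag}=\tfrac12+\Theta(K^{-1/3})$. Both variances are $O(K^{-1/3})$.

*(c) Opposite findings.* Take $P$ independent pairs with $P/K^{1/3}\to\infty$. The $t$-statistic for mean position $1/2$ tends in probability to $-\infty$ under insertion-first traceback and to $+\infty$ under diagonal-first traceback.

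The same statements hold for the symmetric position $\tfrac12(i/m+j/(m+D))$ (App. A.8).

**Cell means and individual pairs.** Zhang et al. average the sharp endpoints within an experimental cell. The resulting width estimates the mean in part (a). For large $K$, almost every individual pair has a much narrower range. Inspecting a few representative pairs therefore understates the ambiguity of a large cell.

**More data can expose the solver.** The landmark law is invariant under time reversal, so it has no early or late mechanism. Additional pairs reduce sampling error but leave traceback bias unchanged.

## 5 Related Work

Zhang et al. (2026) supply the readout, the all-optima audit, and the empirical role of dominant actions. Lember, Matzinger, and Vollmer (2014) study the distance between extremal longest-common-subsequence alignments. They prove logarithmic bounds for sufficiently related words and simulate the independent case. Their finite-alphabet model differs from ours.

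Baik, Deift, and Johansson (1999) determine the fluctuations of $L$, and Johansson (2000) obtains the transversal exponent. The closest result is due to Dauvergne and Virág (2021, §14.2). They show that all longest increasing subsequences approach the same limiting curve, so their distance is $o(N^{-1/6})$ in our units. Theorem 1 finds the smaller scale on which they differ. Ganguly and Hammond (2023) estimate the probability of distant near-optima in Brownian last passage percolation. There the optimum between fixed endpoints is almost surely unique, whereas we count exact integer ties.

Our switching lemma is a form of the Gibbs property of nonintersecting paths (Prähofer and Spohn, 2002; Corwin and Hammond, 2014). Conditioning on an optimal path and applying Harris's inequality follows Dembin, Elboim, and Peled (2024). Penalizing thin corridors through the negative Tracy–Widom mean is also established; see Basu, Ganguly, Hammond, and Hegde (2022).

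## 6 Limitations and Conclusion

Theorem 2 assumes a proportional length difference, distinct and independently placed landmarks, and $m\ge C_\lambda K^4$. Real trajectory pairs are shorter and correlated, and may have other rates. Theorem 1 does not use these assumptions. We determine neither the leading constant of the mean nor the subpolynomial factors in the typical scales.

In this model temporal localization is asymptotically identified, but slowly, and at different rates for one pair and for a population. Large evaluations remain able to detect their own tie-breaking rule.

## Appendix A: Proofs

**Scope and navigation.** A.1 proves Proposition 1. A.2–A.3 collect tools, A.4–A.5 prove Theorem 1(a), A.6–A.7 prove Theorem 1(b), and A.8 proves Theorem 2.

**Contribution attribution.** The estimates in A.2 are of known type and are derived in the uniform form we need. Hammond and Sarkar (2020) prove a sharper modulus of continuity. The new material is the reduction and the exact-tie estimates.

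**Conventions.** Put $n=\sqrt N$, $\sigma=n^{1/3}$, and $\delta=1/\sigma$, so $n\delta^2=\sigma$. An event is *negligible* if its probability is $O(n^{-p})$ for every $p$. We write $\eta=n^{\varepsilon_0}$, with $\varepsilon_0>0$ fixed and as small as required. Factors $n^{o(1)}$ absorb fixed powers of $\eta$. The *half-turn* is the symmetry $(x,y)\mapsto(1-x,1-y)$.

### A.1 Extreme paths and the alignment reduction

The left and right envelopes of two optimal paths together visit each point at least as often as the two paths do. Both envelopes are therefore optimal. Each of the finitely many longest chains has a leftmost and a rightmost staircase, so the extreme paths exist. Subpaths of optimal paths are optimal between their endpoints, and optimal paths can be spliced at a common point.

*Proof of Proposition 1.* Draw $(U_k,V_k)$ independently and uniformly from $[0,1]\times[0,1+\lambda]$. Place landmark $k$ at $i_k=\lceil mU_k\rceil$ and $j_k=\lceil mV_k\rceil$. If positions collide, draw a fresh landmark pair instead. Put $v_k=j_k-i_k$. Outside probability $O_\lambda(K^3/m)$, there is no collision and the numbers $0,D,v_1,\dots,v_K$ are pairwise more than $K+2$ apart. Work on this event.

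The points $(U_k,(V_k-U_k)/\lambda)$ that fall in the unit square have the stated law. Their chains coincide with those of the rounded points $(i_k/m,v_k/D)$ in the square. In coordinates $(i,j-i)$, diagonal steps are horizontal, insertions are vertical, and deletions are steps $(1,-1)$.

Match the landmarks of a longest chain. In each intervening segment, the target exceeds the source by more than $K$ letters. Insert every unmatched target landmark and enough dominant letters, and align the rest diagonally. The total cost is $D+K-L$.

Conversely, an alignment with $e$ deletions and $s$ substitutions costs $D+2e+s$. If it matches $c$ landmarks, then $e+s\ge K-c$. An optimum has $e\le K$, so $j-i$ decreases by at most $K$ along it. Separation forces its matched landmarks to form a chain in the square. Its cost is thus at least $D+e+K-c$ with $c\le L$, which gives $e=0$ and $c=L$.

Every optimum is therefore a monotone path through a longest chain, with $D$ insertions and at most $K$ substitutions. Its readout is $\int x\,dy+O_\lambda(K/m)$. In the construction above, choose the earliest, or the latest, dominant letters for insertion. All but $K$ insertions then lie on the chain's left, or right, staircase. Rounding changes staircase areas by $O_\lambda(K/m)$. This proves the claim for $h_\pm$.

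No optimal lattice path passes to the left of the insertion-first path. To do so it would take an optimal insertion, at a shared vertex, that the traceback declined. Hence that traceback minimizes $\int x\,dy$. The diagonal-first case is symmetric. ∎

### A.2 Fluctuation and localization estimates

Let $L(R)$ be the longest chain length in a rectangle $R$. Baik, Deift, and Johansson (1999, Theorem 1.2) prove that all moments of $(L-2\sqrt N)/N^{1/6}$ converge to those of the Tracy–Widom law, whose mean is negative.

The square root of the number of points in $R$ differs from $n\sqrt{|R|}$ by $O(1)$ in every $L^p$. Conditioning on that number gives
$$
\big\|L(R)-2n\sqrt{|R|}\big\|_p\le C_p\big(1+n\sqrt{|R|}\big)^{1/3}.\tag{A1}
$$
Round rectangles inward and outward to a grid of mesh $1/N$ and take a union bound. Outside a negligible event, simultaneously for all $R$,
$$
\big|L(R)-2n\sqrt{|R|}\big|\le C\eta\big(1+n\sqrt{|R|}\big)^{1/3}.\tag{A2}
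$$
Both estimates also hold for a Poisson process of intensity $N$ on $[-1,2]^2$. For that process, the negative limiting mean and Jensen's inequality give, when $n\sqrt{|R|}$ is large,
$$
\mathbb EL(R)-2n\sqrt{|R|}\le-c\big(n\sqrt{|R|}\big)^{1/3}.\tag{A3}
$$
We also use $s^2/4\le2-\sqrt{1+s}-\sqrt{1-s}\le s^2$ for $|s|\le1$.

Fix a level $y$ and set
$$
F(x)=L([0,x]\times[0,y]),\qquad G(x)=L((x,1]\times(y,1]),\qquad f=F+G.
$$
The function $f$ is a right-continuous step function with maximum $L$. Its first maximizer is $Z_-=Z_-(y)$, and the supremum of its maximizers is $Z_+=Z_+(y)$.

Define $a(x)=2n\sqrt{xy}$, $b(x)=2n\sqrt{(1-x)(1-y)}$, $\alpha(x)=\arcsin\sqrt x$, and $d(x)=|\alpha(x)-\alpha(y)|/\delta$. Then
$$
\begin{aligned}
a(x)&=a(y)+n(x-y)-n(\sqrt x-\sqrt y)^2,\\
a(x)+b(x)&=2n\cos(\delta d(x))\le2n-\sigma d(x)^2/2.
\end{aligned}\tag{A4}
$$

**Lemma 1 (Localization).** There is a random $\Xi\ge1$, with every moment bounded uniformly in $N$ and $y$, such that $F(x)-a(x)$ and $G(x)-b(x)$ are at most $\sigma\Xi(1+d(x))$ for all $x$, and at least $-\sigma\Xi$ at $x=y$. Moreover, $f(x)\ge f(y)$ implies $d(x)\le6\Xi$. In particular, $|Z_\pm-y|\le6\delta\Xi$.

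*Proof.* Divide $[0,1]$ into blocks of equal $\alpha$-length between $\delta/2$ and $\delta$. Fix a block with right endpoint $x_1$, and first use Poisson points. Let $S$ be the maximum of $F-a$ on the block, attained at $x_*=x_1(1-s)$. Then $s\le2\delta/\sqrt{x_1}$.

The point $x_*$ depends only on points below $y$. By (A1), with conditional probability at least $1/2$, the rectangle $(x_*,2x_1]\times(y,2y]$ contains a chain of length at least $2n\sqrt{x_1(1+s)y}-C\sigma$. In that case
$$
L([0,2x_1]\times[0,2y])-4n\sqrt{x_1y}\ \ge\ S-C\sigma-8\sigma\sqrt{y/x_1}.
$$
Since $\sqrt{x_1}\ge\delta/\pi$, we have $\sqrt{y/x_1}\le1+\pi d(x_1)$. Applying (A1) again,
$$
\Pr\big(S\ge C\sigma(1+d(x_1))+t\sigma\big)\le C_pt^{-p}.
$$
This event is increasing in the point set, and a Poisson variable of mean $N$ is at least $N$ with probability at least $1/2$. The bound therefore transfers to $N$ points.

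Replace $t$ by $t(1+d(x_1))$ and sum over blocks, using $\sum_j(1+j)^{-p}<\infty$. This bounds $F-a$. The half-turn bounds $G-b$, and (A1) gives the lower bounds at $y$.

Finally, $f(x)\ge f(y)$ and (A4) imply $d(x)^2/2\le2\Xi(2+d(x))$, so $d(x)\le6\Xi$. ∎

**Lemma 2 (Persistence).** Outside a negligible event, for all $y<y'$,
$$
|Z_\pm(y')-Z_\pm(y)-(y'-y)|\le C\eta\delta(y'-y)^{2/3}+C\eta^2/n.
$$
Consequently, if $\eta^3/n\le\rho\le\delta$ and $\Gamma(y)\ge2\rho$, then $\Gamma\ge\rho$ within distance $c\eta^{-3/2}\tau(\rho)$ of $y$, where $\tau(\rho)=\rho^{3/2}n^{1/2}$.

*Proof.* Assume (A2). Suppose an extreme path advances horizontally by $\Delta\in[t/2,2t]$ over a dyadic interval of height $t\ge\eta^2/n$. Write its advances over the two halves as $\Delta(1\pm s)/2$. Optimality and (A2) give
$$
n\sqrt{\Delta t}\,s^2/4\le C\eta(nt)^{1/3},\qquad\text{so}\qquad |s|\le C\sqrt\eta\,(nt)^{-1/3}.
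$$
Start from $\Delta=t=1$. The relative errors form a geometric series with sum $o(1)$, so the hypothesis persists down to height of order $\eta^2/n$. At each scale, $|\Delta-t|\le C\eta\delta t^{2/3}$.

Decompose $[y,y']$ into at most two dyadic intervals per scale. Monotonicity controls the two remainders. ∎

### A.3 Moving a jump

Let $\mathcal J$ be the set of jumps of $F$, and write $\#I=|\mathcal J\cap I|$. The *configuration* $\omega$ consists of $\mathcal J$ and the points above level $y$. It determines $f$ and the portions of all optimal paths above $y$.

For $u<v$ with $v\in\mathcal J$, let $\omega^{v\to u}$ move that jump to $u$. This adds one to $f$ on $[u,v)$.

**Lemma 3 (Switching).** If the interval $I$ lies to the left of the interval $I'$, then for every measurable $\Phi\ge0$,
$$
\mathbb E\sum_{v\in\mathcal J\cap I'}\int_I\Phi(\omega^{v\to u},u)\,du\ \le\ |I'|\;\mathbb E\sum_{u\in\mathcal J\cap I}\Phi(\omega,u).
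$$

*Proof.* Condition on the upper points. The ordered abscissas of the lower points are uniform order statistics, independent of their uniform permutation. Under the Robinson–Schensted bijection, the recording tableau is uniform given its shape. Its first row lists the steps at which the longest increasing subsequence grows (Schensted, 1961).

Replace each tableau entry by the corresponding abscissa. Given the shape, the resulting array is uniform among arrays in $[0,1]$ that increase along rows and columns, because all tableaux give simplices of equal volume. Its first row is $\mathcal J$.

Condition also on the other rows. The only remaining constraint is that the $j$th smallest jump precedes the $j$th entry of the second row, when that entry exists. Listed in random order, the jumps are therefore uniform on a symmetric set $\Omega\subset[0,1]^k$ that is closed under decreasing a coordinate.

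Both sides now equal $k/|\Omega|$ times an integral of the same function over $u\in I$, $v\in I'$, and $t_2,\dots,t_k$. The left side requires $(v,t_2,\dots,t_k)\in\Omega$. The right side requires only $(u,t_2,\dots,t_k)\in\Omega$. ∎

### A.4 The mean upper bound

We prove $\mathbb E\Gamma(y)\le C\delta^2$ for every $y$. By the half-turn, it suffices to bound the length $\Gamma_+$ of $[Z_-,Z_+]\cap[y,1]$.

For $k=1,2,4,\dots$, put $x_k=\sin^2\min\{\alpha(y)+k\delta,\pi/2\}$, and put $x_{1/2}=y$. Fix $k$ with $x_{k/2}<x_k$. Let $I=(y,x_k)$ and $w=x_k-y$. For $u\in I$, define
$$
\Delta_u=\max\{f(x):x\in[x_{k/2},x_k),\ x\ge u\}-\max_{x<u}f(x),
$$
and set $\varphi_u=\mathbf1\{\Delta_u>0\}$ and $\psi_u=\mathbf1\{\Delta_u\ge0\}$.

If $Z_+\in(x_{k/2},x_k]$, then $\Delta_u=0$ for $\max(y,Z_-)<u<Z_+$. Hence
$$
\Gamma_+\mathbf1\{x_{k/2}<Z_+\le x_k\}\le\int_I(\psi_u-\varphi_u)\,du.\tag{A5}
$$
By Lemma 1, $\psi$ vanishes outside $\mathcal E_k=\{\Xi\ge k/12\}$.

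Suppose first that $I'=(x_k,x_k+w]\subset[0,1]$. Moving a jump from $I'$ to $u$ raises $\Delta_u$ by one, so it turns $\varphi_u$ into $\psi_u$. Lemma 3 gives $\mathbb E[\#I'\int_I\psi]\le w\,\mathbb E\sum_{u\in\mathcal J\cap I}\varphi_u$. Since $\int_I\psi\le w\mathbf1_{\mathcal E_k}$,
$$
n\,\mathbb E\int_I(\psi-\varphi)\le
\mathbb E\Big[\sum_{u\in\mathcal J\cap I}\varphi_u-n\int_I\varphi\Big]
+\mathbb E\big[(nw-\#I')_+\mathbf1_{\mathcal E_k}\big].
$$
The function $\varphi_u$ is nonincreasing, so it indicates an interval from $y$ to some $\zeta$. The first bracket vanishes outside $\mathcal E_k$. On $\mathcal E_k$, Lemma 1 and (A4) bound it by
$$
F(\zeta)-F(y)-n(\zeta-y)\le\sigma\Xi(k+2).
$$
Also, $\sqrt{y+2w}-\sqrt y\le2k\delta$. Thus (A1) and (A4) give $\|(nw-\#I')_+\|_2\le Ck^2\sigma$. By Cauchy–Schwarz,
$$
\mathbb E\int_I(\psi-\varphi)\le Ck^2\delta^2\Pr(\mathcal E_k)^{1/2}.\tag{A6}
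$$

If instead $x_k+w>1$, then $1-x_k<(1-y)/2$. Combining this with $\sqrt{1-y}-\sqrt{1-x_k}\le k\delta$ gives $w\le1-y\le12k^2\delta^2$. So (A6) follows directly.

Sum (A5) and (A6) over $k$. The series converges because $\Xi$ has all moments. ∎

### A.5 Creating a tie

Fix $\rho>0$, put $r=n\rho$, and let $1\le M\le\sqrt r/4$. Let $z$ be the multiple of $\rho$ with $Z_-\in(z-2\rho,z-\rho]$. Put $I=(z,z+\rho]$ and $I'=(z+\rho,z+2\rho]$. Call $\omega$ *$(\rho,M)$-regular* if $z+2\rho\le1$ and
$$
|\#I-r|,\qquad|\#I'-r|,\qquad L-f(z+\rho)
$$
are all at most $M\sqrt r$. A *$\rho$-extension* of $\omega$ is a configuration with the same upper points, the same $Z_-(y)$, and $\Gamma(y)\ge\rho$.

**Lemma 4 (Tie creation).** Let $\mathcal E$ be an event consisting of $(\rho,M)$-regular configurations. If the event $\mathcal E'$ contains all their $\rho$-extensions, then
$$
\Pr(\mathcal E')\ge e^{-9M^2}r^{-1/2}\Pr(\mathcal E).
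$$

*Proof.* Restrict $\mathcal E$ to one value of $z$. Perform $k=\lfloor M\sqrt r\rfloor$ moves, each sending a uniformly chosen jump in $I'$ to a uniform position in $I$.

The function $f$ stays fixed on $[0,z]$. Its maximum on $(z,1]$ starts at most $L$ and rises by zero or one per move. It ends at least $L$, because $f(z+\rho)$ rises every time. At some step $j\in\{0,\dots,k\}$ that maximum equals $L$. The configuration is then a $\rho$-extension.

Let $Q_j$ be the subprobability law after $j$ moves. Throughout, $\#I'\ge r-2M\sqrt r$ and $\#I\le r+2M\sqrt r$. Set
$$
\theta=\frac{r+2M\sqrt r}{r-2M\sqrt r}\le1+\frac{8M}{\sqrt r}.
$$
We claim $Q_j\le\theta^j\Pr$, which is clear for $j=0$. For $\Phi\ge0$, put $\Phi'=\Phi\,\mathbf1\{\#I\le r+2M\sqrt r\}$. Induction and Lemma 3 give
$$
\int\Phi\,dQ_{j+1}\le\frac{\theta^j}{\rho(r-2M\sqrt r)}\,
\mathbb E\sum_{v\in\mathcal J\cap I'}\int_I\Phi'(\omega^{v\to u})\,du
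\le\theta^{j+1}\mathbb E\Phi .
$$
Consequently $\Pr(\mathcal E,z)\le(k+1)\theta^k\Pr(\mathcal E',z)\le e^{9M^2}\sqrt r\,\Pr(\mathcal E',z)$. Extensions preserve $z$, so we may sum over it. ∎

*Proof of Theorem 1(a).* Take $y\in[1/4,3/4]$ and $\rho=\delta$, so $\sqrt r=\sigma$. By Lemma 1, with probability at least $0.9$ the value $z$ belongs to a fixed set of $O(1)$ points within $O(\delta)$ of $y$. For each of them, (A1) and Taylor expansion of $a,b$ bound the three regularity quantities by $O(\sigma)$ in $L^2$.

A large constant $M$ therefore gives regularity with probability at least $1/2$. Lemma 4 yields $\Pr(\Gamma(y)\ge\delta)\ge c\delta$, and hence $\mathbb E\Gamma(y)\ge c\delta^2$. The reverse bounds follow from A.4 and Markov's inequality. Integrate over $y$, noting that $\delta^2=N^{-1/3}$. Small $N$ are covered because $W_N>0$ almost surely. ∎

### A.6 The typical upper bounds

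From now on put $w=\eta\delta$ and $\bar y=\min(y,1-y)$. Assume $\bar y\ge C_0w$ for a large constant $C_0$. By Lemma 1, $Z_\pm\in(y-w,y+w)$ outside a negligible event. Define $I_-=(y-3w,y-2w]$ and $I_+=(y+2w,y+3w]$.

**Lemma 5 (Local counts).** Let $T\subset(y-2w,y+2w]$ be an interval with $1\le r=n|T|\le nw$. Let $\mathcal E$ be determined by the upper points and the jumps outside $T\cup I_-\cup I_+$. Up to a negligible additive error,
$$
\Pr\big(\mathcal E,\ |\#T-r|\ge M\sqrt r+Crw/\bar y\big)\le2e^{-c\min(M^2,M\sqrt r)}\Pr(\mathcal E).
$$
The same holds for the jumps of $G$, with upper and lower points exchanged.

*Proof.* Fix $t$ and set $p_j=\Pr(\mathcal E,\ \#T=j,\ \#(T\cup I_-)=t)$. Lemma 3 gives
$$
(j+1)\,w\,p_{j+1}\le(t-j)\,|T|\,p_j .
$$
Given $\mathcal E$ and this total, $\#T$ thus has a nonincreasing likelihood ratio with respect to $\mathrm{Bin}(t,|T|/(|T|+w))$. It is stochastically dominated by that binomial. Using $I_+$ gives the reverse domination.

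By (A2), both totals equal $n(|T|+w)(1+O(w/\bar y))$ outside a negligible event. Apply Bernstein's inequality. The half-turn handles $G$. ∎

Take $M=\eta$ and a union bound over a grid of mesh of order $1/n$. For $1/n\le\rho\le\delta$, outside a negligible event, every interval $T\subset(y-2w,y+2w]$ of length at most $\rho$ satisfies
$$
\big|\#T-n|T|\big|\le C\eta\sqrt{n\rho}/\bar y.\tag{A7}
$$
Here we used $n\rho\delta\le\sqrt{n\rho}$. The same holds for $G$.

Now apply Lemma 3 with $I=(y-2w,y+w]$ and $I'=(y+w,y+2w]$. Let $\Phi(\omega,u)$ indicate that the first maximizer of $f$ on $[0,y+w]$ lies in $[u,u+\rho]$. The sum on the right of that lemma counts jumps in one interval of length at most $\rho$.

Suppose $Z_\pm\in(y-w,y+w)$. Then $\Phi(\omega^{v\to u},u)=1$ both for $u\in[Z_--\rho,Z_-]$ and for $\max(Z_-,Z_+-\rho)<u<Z_+$. Also, (A2) gives $\#I'\ge nw(1-Cw/\bar y)$. Therefore
$$
n(1-Cw/\bar y)\big(\rho+\mathbb E\min(\Gamma(y),\rho)\big)\le n\rho+C\eta\sqrt{n\rho}/\bar y,
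$$
and so
$$
\mathbb E\min(\Gamma(y),\rho)\le C\eta\sqrt{\rho/n}\,/\bar y.\tag{A8}
$$
Levels with $\bar y<C_0w$ contribute at most $Cw\rho\le C\eta\sqrt{\rho/n}$ after integration. Thus
$$
\mathbb E\int_0^1\min(\Gamma,\rho)\le n^{o(1)}\sqrt{\rho/n}.\tag{A9}
$$

By Lemma 2, a gap of size $2\rho$ makes this integral at least $n^{-o(1)}\rho\,\tau(\rho)$. Markov's inequality gives
$$
\Pr\big(\sup_y\Gamma\ge2\rho\big)\le\frac{n^{o(1)}}{n\rho^2}.
$$
Choose $\rho=n^{-1/2+\varepsilon}$ with $\varepsilon$ small. With probability tending to one, $\sup\Gamma<2\rho$ and hence $W_N\le2\int\min(\Gamma,\rho)$. By (A9), $W_N\le n^{-3/4+\varepsilon}$ with probability tending to one. These are the upper bounds in Theorem 1(b). ∎

### A.7 The typical lower bounds

We will create a wide tie in a sample that has none. Unless the two paths then stay apart for a long time, the highest wide tie lies near the level of the modification. Such events are disjoint for well-spaced levels. We first bound the exception.

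Put $\ell=n^{-1/4}$. Let $\mathcal D_y$ be the event that the extreme paths have no common point between levels $y$ and $y+\ell$.

**Lemma 6 (Long separation).** Uniformly in $y\in[1/4,3/4]$, $\Pr(\mathcal D_y)\le n^{-1/4+o(1)}$.

*Proof.* Fix a small $\varepsilon>0$ and take $\eta=n^{\varepsilon/10}$. Choose $\rho$ so that $\tau=\tau(\rho)=\ell n^{-2\varepsilon}$. Lemma 2 and (A8) give
$$
\Pr\Big(\sup_{[y,y+\ell]}\Gamma\ge2\rho\Big)\le C\eta^{5/2}\,\frac{\ell}{\tau}\,(n\rho)^{-1/2}\le n^{-1/4+3\varepsilon}.
$$
It remains to show that $\mathcal D_y$ is negligible when $\Gamma<2\rho$ throughout the strip.

*A second path in a thin corridor.* Let $k=\lceil n^\varepsilon\rceil$, $t=\ell/k$, and $y_j=y+jt$. Let $\pi$ be the chain on the leftmost path. It determines gates
$$
S_j=[Z_-(y_j),Z_-(y_j)+2\rho]\times\{y_j\},\qquad0\le j\le k.
$$
Call $\pi$ *admissible* if every increment $Z_-(y_j)-Z_-(y_{j-1})$ lies in $[t/2,2t]$. By Lemma 2, inadmissibility is negligible. Note that $\rho\ll\tau\ll t$.

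For $q\le q'$, put $\bar L(q,q')=L([q,q'])-n\|q'-q\|_1$. If $q'-q=(s,s')$, the linear centering exceeds $2n\sqrt{ss'}$ by an amount between $0$ and $n(s-s')^2/s'$. Let $Y_j$ be the supremum of $\bar L(q,q')$ over $q\in S_{j-1}$ and $q'\in S_j$, computed without the points of $\pi$.

On the event in question, the rightmost path passes through every gate and avoids $\pi$ in the strip. Apply (A2) and Lemma 2 to its subpath across the strip. Outside a negligible event,
$$
\sum_jY_j\ge-\eta^3(n\ell)^{1/3}.\tag{A10}
$$

*A fixed corridor is unfavorable.* Fix admissible gates and compute the $Y_j$ from a fresh Poisson process of intensity $N$. Let $R_j$ be the rectangle from the left end of $S_{j-1}$, shifted by $-(\tau,\tau)$, to the right end of $S_j$, shifted by $(\tau,\tau)$.

Extend any gate-to-gate path to the corners of $R_j$. Since $n\rho^2/\tau=(n\tau)^{1/3}$, (A2) gives, outside a negligible event,
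$$
Y_j\le L(R_j)-2n\sqrt{|R_j|}+C\eta(n\tau)^{1/3}.
$$
The last term is $o((nt)^{1/3})$. The variables $L(R_j)-2n\sqrt{|R_j|}$ have mean at most $-c(nt)^{1/3}$ by (A3), and are independent within each parity class of $j$. By (A1) and the Marcinkiewicz–Zygmund inequality, their centered sum has $L^p$ norm at most $C_p\sqrt k\,(nt)^{1/3}$. Outside a negligible event, therefore,
$$
\sum_jY_j\le-c'k(nt)^{1/3}=-c'k^{2/3}(n\ell)^{1/3}.
$$
As $k^{2/3}\gg\eta^3$, (A10) is negligible uniformly over fixed admissible gates.

*The random corridor is no better.* Use a Poisson process $\mathcal P$ of intensity $N$ on the square. For a fixed finite chain $\pi$, let $\mathcal L_\pi$ be the event that $\pi$ is the chain on the leftmost optimal path of $\mathcal P\cup\pi$. This event is decreasing in $\mathcal P$. The event $\mathcal B_\pi$ that $\mathcal P$ satisfies (A10) for the gates of $\pi$ is increasing.

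We use the Mecke formula and the Harris–FKG inequality (Last and Penrose, 2017). The latter says that increasing and decreasing events of a Poisson process are negatively correlated. Let $\mu$ be $N^j/j!$ times Lebesgue measure on $j$-tuples, summed over $j$. The probability that the actual chain is admissible and satisfies (A10) is
$$
\int_{\rm adm}\Pr(\mathcal L_\pi\cap\mathcal B_\pi)\,\mu(d\pi)
\le\sup_{\pi\ \rm adm}\Pr(\mathcal B_\pi)\int\Pr(\mathcal L_\pi)\,\mu(d\pi).
$$
The last integral is one, since exactly one chain is selected. The probability is thus negligible. Conditioning on exactly $N$ points multiplies it by $O(n)$. ∎

**Lemma 7 (Some scale is regular).** Fix a small $\varepsilon>0$ and define $M$ by $e^{9M^2}=n^\varepsilon$. There is an integer $J$ with the following property. Set $\rho_j=n^{-1/2-4\varepsilon+\varepsilon j/J}$ for $0\le j\le J$. Uniformly in $y\in[1/4,3/4]$, with probability $1-O(1/n)$ the configuration is $(\rho_j,M)$-regular for some $1\le j\le J$.

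*Proof.* Put $r_j=n\rho_j$, and let $z_j$ be the grid point of A.5 at scale $\rho_j$. For $j\ge1$, consider the three windows
$$
(z_{j-1}+2\rho_{j-1},z_j],\qquad(z_j,z_j+\rho_j],\qquad(z_j+\rho_j,z_j+2\rho_j].
$$
All $3J$ windows are disjoint. Call $j$ *bad* if, in one of its windows, the jump count of $F$ or $G$ differs from $n$ times the length by more than $M\sqrt{r_j}/5$.

As $Z_-$ ranges over $(y-w,y+w)$, the tuple $(z_0,\dots,z_J)$ takes $O(Jn)$ values. Fix one such tuple, so that the windows are deterministic. Since $r_j\le\sqrt n$, we have $r_jw=o(\sqrt{r_j})$. Applying Lemma 5 one scale at a time shows that all scales are bad with probability at most $(12e^{-cM^2})^J$, plus a negligible error. For a large constant $J$ this is $O(n^{-2})$. Take a union bound over tuples.

Choose $\eta\ll n^{\varepsilon/(2J)}$. By (A7), outside a negligible event,
$$
L-f(z_{j-1}+2\rho_{j-1})\le C\eta\sqrt{r_{j-1}}\le M\sqrt{r_j}/5 .
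$$
If $j$ is not bad, $f$ drops by at most $4M\sqrt{r_j}/5$ across its first two windows. All regularity conditions then hold at scale $j$. ∎

*Proof of the lower bounds in Theorem 1(b).* Use the parameters of Lemma 7, and define
$$
\mathcal E_y=\{\Gamma<\rho_0\text{ on }[y,1)\},\qquad
\mathcal T_y=\{\Gamma(y)\ge\rho_0\}\cap\mathcal E_{y+\ell}.
$$
These events and $\mathcal D_y$ are determined by the configuration at level $y$. The events $\mathcal T_y$ for $y\in\ell\mathbb Z\cap[1/4,3/4]$ are disjoint. Fix one such $y$ with $\Pr(\mathcal T_y)\le3\ell$.

We claim that every $\rho_j$-extension $\omega'$ of a configuration $\omega\in\mathcal E_y$ lies in $\mathcal T_y\cup\mathcal D_y$. Suppose $\omega'\notin\mathcal D_y$, so its extreme paths meet between levels $y$ and $y+\ell$. Follow its leftmost path from $(Z_-(y),y)$ to the meeting point, and continue along either extreme path.

Both resulting paths are optimal from $(Z_-(y),y)$. That starting point and the upper points are the same in $\omega$, so both are portions of optimal paths of $\omega$. From level $y+\ell$ onward, the gap of $\omega'$ is therefore at most that of $\omega$. Its gap at $y$ is at least $\rho_j\ge\rho_0$, so $\omega'\in\mathcal T_y$.

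Apply Lemma 4 to the regular part of $\mathcal E_y$ at each scale. With Lemmas 6 and 7,
$$
\Pr(\mathcal E_y)\le O(1/n)+Jn^\varepsilon\sqrt{n\rho_J}\,\big(3\ell+n^{-1/4+o(1)}\big)\le n^{-\varepsilon/2+o(1)}.
$$
Thus $\sup\Gamma\ge\rho_0=n^{-1/2-4\varepsilon}$ with probability tending to one. Lemma 2 then gives
$$
W_N\ge n^{-o(1)}\rho_0\,\tau(\rho_0)=n^{-3/4-10\varepsilon-o(1)}.
$$
Since $\varepsilon$ is arbitrary and $n=\sqrt N$, Theorem 1(b) follows. ∎

### A.8 Transfer to trajectories

*Proof of Theorem 2.* In Proposition 1, $N=\Theta(K)$ outside probability $e^{-cK}$. For $m\ge C_\lambda K^4$, both the coupling error and its failure probability are $O_\lambda(1)/(C_\lambda K)$. All readouts lie in $[0,1]$. Taking $C_\lambda$ large, part (a) follows from Theorem 1.

The half-turn gives $\mathbb E\int Z_\pm=\tfrac12\pm\tfrac12\mathbb EW_N$. Lemma 1 gives $\mathbb E(\int Z_\pm-\tfrac12)^2\le CN^{-1/3}$ for fixed $N\ge1$. Proposition 1 now yields part (b).

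For part (c), each sample mean has random error $O_{\Pr}(K^{-1/6}P^{-1/2})=o_{\Pr}(K^{-1/3})$. Each sample standard deviation is $O_{\Pr}(K^{-1/6})$. The $t$-statistic therefore takes the sign of the bias and diverges, because $\sqrt P\,K^{-1/6}\to\infty$.

Finally, in the coordinates $x=i/m$ and $y=(j-i)/D$, the symmetric position is $((2+\lambda)x+\lambda y)/(2+2\lambda)$. Up to the coupling error, this normalization multiplies $h-\tfrac12$ by the constant $(2+\lambda)/(2+2\lambda)$. ∎
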